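# Certifying Passivity of Coupled 1D Parabolic PDE Systems without a Uniform Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a hierarchy of LMIs for passivity and $L_2$ gain of coupled linear PDEs, and determine exactly which systems it certifies. The PDEs are second order and parabolic in one spatial variable, with polynomial coefficients, regular boundary conditions and in-domain inputs. The LMIs are feasible at some degree if and only if the system is exponentially stable and its frequency-domain inequality holds with a margin that decays at most like a power of the frequency. This includes passivity without feedthrough, where the margin must tend to zero. If the diffusion matrix is constant, strict inequality at each finite frequency already implies such a margin. We also give an open set of passive heat equations that the new LMIs certify and that the test of Shivakumar and Peet misses at every degree, even with the larger class of storage functions introduced since.

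## I. INTRODUCTION

Coupled parabolic Partial Differential Equations (PDEs) describe heat conduction, reacting mixtures and other diffusive processes. Before such a process is placed in a feedback loop, one wants a proof of its input-output properties. We study the systems considered by Shivakumar and Peet [1],

$$
\begin{aligned}
\dot x&=A_0(s)x+A_1(s)x_s+A_2(s)x_{ss}+B_1(s)w(t),\qquad x(s,0)=0,\\
y&=C_1z+\int_0^L\big(C_a(s)x+C_b(s)x_s\big)ds+D_1w,\\
Bz&=0,\qquad z=\operatorname{col}\big(x(0,t),x(L,t),x_s(0,t),x_s(L,t)\big).
\end{aligned}\tag{1}
$$

Here $x(s,t)\in\mathbb R^n$, $w(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^q$. The coefficients are real polynomials, and $B\in\mathbb R^{2n\times4n}$ has rank $2n$. Throughout, we assume that (1) is parabolic with regular boundary conditions, in the sense of (A1) and (A2) in Section IV.

Fix a real symmetric matrix $Q=[Q_{ij}]_{i,j=1}^2$ with $Q_{11}\preceq0$. We call (1) *dissipative* if

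$$\int_0^T\begin{bmatrix}y\\w\end{bmatrix}^TQ\begin{bmatrix}y\\w\end{bmatrix}dt\ge0\qquad\text{for all }T>0\text{ and }w\in L_2 .$$

The two cases treated in [1] are:

1. **$L_2$ gain:** $Q=\operatorname{diag}(-I,\gamma^2I)$, which gives $\|y\|_{L_2}\le\gamma\|w\|_{L_2}$.
2. **Passivity:** $Q=\begin{bmatrix}0&I\\I&0\end{bmatrix}$, which gives $\langle y,w\rangle_{L_2}\ge0$.

The main theorem of [1] gives Linear Matrix Inequalities (LMIs) that are sufficient for each property; see [2] for an earlier Sum-of-Squares (SOS) test. The approach grew into the Partial Integral Equation framework [3], which now includes integral quadratic constraints [4] and larger classes of storage functions [5], [6]. To our knowledge, the evidence that these tests lose little is numerical. Converse results are known for abstract storage operators [7], which are not finitely parameterized. They are also known for LMI tests of delay systems [8] and of 2D continuous-discrete systems [9].

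The usual proof of a converse takes a strictly feasible certificate and approximates it by polynomials. For passivity this breaks down. Recall the positive-real LMI for an ODE with matrices $(A,B,C,D)$:

$$\begin{bmatrix}A^TP+PA&PB-C^T\\B^TP-C&-(D+D^T)\end{bmatrix}\preceq0 .$$

If $D=0$, it forces $PB=C^T$ and has no strictly feasible point. The same difficulty appears in the frequency domain. Let $G$ be the transfer function of (1), and put

$$\Phi(\omega):=\begin{bmatrix}G(i\omega)\\I\end{bmatrix}^*Q\begin{bmatrix}G(i\omega)\\I\end{bmatrix}.$$

For passivity with $D_1=0$, $\Phi(\omega)$ tends to zero, often like a fractional power of $\omega$.

Our main result, Theorem 3, covers this case. It gives LMIs that imply dissipativity and are feasible at some degree **if and only if** (1) is exponentially stable and

$$\Phi(\omega)\succeq c(1+|\omega|)^{-k}I\quad\text{for all }\omega\in\mathbb R,\text{ for some }c>0,\ k\in\mathbb N.\tag{2}$$

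If $A_2$ is constant, (2) can be replaced by $\Phi(\omega)\succ0$ for all $\omega\in\mathbb R$. Section VIII shows that the passivity test of [1] has no such converse. It also shows that no hierarchy of semialgebraic tests can dispense with strictness at finite frequencies.

Our certificates are storage functions in space that depend polynomially on a compactified square root of the frequency. Several ingredients are borrowed: Kreiss symmetrizers [10], frequency-dependent Lyapunov matrices [9], SOS certificates for integral inequalities [2], polynomial solutions of parameter-dependent LMIs [11], and formal block diagonalization [12]. The new steps are Lemma 6, which builds an SOS certificate accurate to any prescribed order at infinite frequency, and the margin estimate in the Appendix.

The sufficient conditions of [1] require neither parabolicity nor strictness, so they may apply to systems outside our class. We give no bound on the degree and report no numerical experiments.

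## II. Notation

$M^*$ and $\operatorname{ran}M$ denote the conjugate transpose and the range of a matrix. Its stable and unstable subspaces are the spectral subspaces for the open left and right half-planes. We write $|\cdot|$ for finite-dimensional norms and $\|\cdot\|$ for the $L_2$ norm. The letters $c$ and $K$ denote positive constants that may change from line to line. Polynomial variables are real, but coefficients of certificates may be complex.

Let $Ax:=A_0x+A_1x_s+A_2x_{ss}$, and let $\mathcal A$ be the restriction of $A$ to $X:=\{x\in H^2:Bz=0\}$. We call (1) *stable* if $\mathcal A$ generates an exponentially stable $C_0$-semigroup on $L_2$. Solutions are taken in $L_2(0,T;X)\cap H^1(0,T;L_2)$. The vector $G(\lambda)w$ is the output produced by $w$ and $x=(\lambda-\mathcal A)^{-1}B_1w$.

## III. A Spatial Analogue of the Bounded-Real and Positive-Real Lemmas

Consider the boundary value problem

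$$\sigma(s)\xi_s=H(s)\xi,\qquad \xi(0)\in\operatorname{ran}N_0,\qquad \xi(1)\in\operatorname{ran}N_1,\tag{3}$$

where $\sigma>0$ and $H$ are continuous, and $N_0,N_1$ have full column rank. For a Hermitian $C^1$ matrix function $S$, define

$$\mathcal L_HS:=\sigma S_s+H^*S+SH .$$

**Theorem 1.**

A) If $\mathcal L_HS\succeq0$ and $N_1^*S(1)N_1\preceq0$, then every solution of (3) satisfies $\xi(0)^*S(0)\xi(0)\le0$.

B) Let $W$ be Hermitian, and suppose $\xi(0)^*W\xi(0)>0$ for every nonzero solution of (3). Then some $S$ satisfies

$$\mathcal L_HS\succ0,\qquad N_0^*(S(0)+W)N_0\succ0,\qquad N_1^*S(1)N_1\prec0.\tag{4}$$

*Proof.* A) We have $\sigma(\xi^*S\xi)_s=\xi^*(\mathcal L_HS)\xi\ge0$, and $\xi^*S\xi\le0$ at $s=1$.

B) Let $\Psi$ be the fundamental matrix with $\Psi(0)=I$. Let $E$ be the orthogonal projector with kernel $\Psi(1)^{-1}\operatorname{ran}N_1$. By hypothesis, $W$ is positive definite on $\operatorname{ran}N_0\cap\ker E$. Finsler's lemma gives $\kappa,\delta>0$ with $W+\kappa E\succeq3\delta I$ on $\operatorname{ran}N_0$. Put

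$$S=\Psi^{-*}\big(\kappa E+\delta(s-2)I\big)\Psi^{-1}.$$

Then $\mathcal L_HS=\sigma\delta\Psi^{-*}\Psi^{-1}\succ0$, and both boundary inequalities hold. ∎

## IV. Coupled PDEs in First-Order Form

We now put the Laplace transform of (1) in the form (3). After rescaling $s$, we take $L=2$.

Column reduction gives a basis matrix of $\ker B$ of the form $\begin{bmatrix}E_1&0\\E_3&E_2\end{bmatrix}$. Its two block rows hold the boundary values and the boundary derivatives. The matrices $E_1$ and $E_2$ have full column rank, and either may have no columns. Our standing assumptions are:

- **(A1)** For $s\in[0,L]$, every eigenvalue of $A_2(s)$ has positive real part.
- **(A2)** The square matrix $\big[\operatorname{diag}\big(-A_2(0)^{-1/2},A_2(L)^{-1/2}\big)E_1\quad E_2\big]$ is invertible, where the roots are principal.

Condition (A2) is the usual Birkhoff–Lopatinskii condition. It holds, for instance, when each end carries a Dirichlet, Neumann or Robin condition on the whole vector $x$.

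Parameterize the closed first quadrant of the $\lambda$-plane by

$$\lambda=\nu/\tau^2,\qquad \nu=(1-\tau)^2(1+i\theta)^2,\qquad \tau\in(0,1],\quad\theta\in[0,1].$$

Then $\frac12\le\tau^2(1+|\lambda|)\le2$, and $\theta=1$ gives $\lambda=i\omega$ with $\omega\ge0$. With $u=\operatorname{col}(x,\tau x_s)$, the equation $(\lambda-A)x=f$ becomes

$$\tau u_s=Fu-\tau^2\begin{bmatrix}0\\A_2^{-1}f\end{bmatrix},\qquad F=\begin{bmatrix}0&I\\A_2^{-1}(\nu I-\tau^2A_0)&-\tau A_2^{-1}A_1\end{bmatrix}.$$

Following a standard device, we separate the boundary conditions by folding the interval. For $s\in[0,1]$, put

$$U(s)=\begin{bmatrix}u(s)\\u(2-s)\end{bmatrix},\quad a(s)=\det A_2(s)\det A_2(2-s)>0,\quad H=a\operatorname{diag}\big(F(s),-F(2-s)\big).$$

The matrix $H$ is polynomial in $(s,\tau,\theta)$. For $x\in X$ we obtain

$$\tau aU_s=HU+\tau^2\tilde f,\qquad U(0)\in\operatorname{ran}N_0(\tau),\qquad U(1)\in\operatorname{ran}N_1,\tag{5}$$

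where $\tilde f=a\operatorname{col}\big(0,-(A_2^{-1}f)(s),0,(A_2^{-1}f)(2-s)\big)$ and $N_1=\operatorname{col}(I_{2n},I_{2n})$. The matrix $N_0(\tau)$ is $\begin{bmatrix}E_1&0\\\tau E_3&E_2\end{bmatrix}$ with its rows permuted to match $U(0)$. It has full column rank for every $\tau$, including $\tau=0$. From now on, $\sigma=\tau a$.

**Lemma 1.** At $\tau=0$, $H$ has no imaginary eigenvalues. Its stable subspace at $s=0$ meets $\operatorname{ran}N_0(0)$ trivially, and its unstable subspace at $s=1$ meets $\operatorname{ran}N_1$ trivially.

*Proof.* By (A1), the eigenvalues of $\Lambda=(1+i\theta)A_2^{-1/2}$ have positive real part. The stable subspace of $F$ is therefore $\operatorname{ran}\operatorname{col}(I,-\Lambda)$, and the unstable one is $\operatorname{ran}\operatorname{col}(I,\Lambda)$. The claim at $s=0$ now follows from (A2). At $s=1$, the vector $\operatorname{col}(p,p)$ is unstable for $H$ only if $p$ is both stable and unstable for $F(1)$. ∎

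To include the input and output, set $\theta=1$ and $f=B_1w$. Define

$$C_\tau=[\tau C_a\quad C_b],\qquad v(s)=\int_s^{2-s}C_\tau(\eta)u(\eta)\,d\eta,\qquad \tilde C=-a\,[C_\tau(s)\quad C_\tau(2-s)].$$

Then $\xi=\operatorname{col}(U,v,w)$ solves (3) with the polynomial data

$$\mathbf H=\begin{bmatrix}H&0&\tau^2\tilde B_1\\\tau\tilde C&0&0\\0&0&0\end{bmatrix},\qquad\mathbf N_0=\operatorname{diag}(N_0,I_q,I_m),\qquad\mathbf N_1=\begin{bmatrix}N_1&0\\0&0\\0&I_m\end{bmatrix}.\tag{6}$$

Since $\tau y=\tau C_1z+v(0)+\tau D_1w$, we have $\tau\operatorname{col}(y,w)=Y(\tau)\xi(0)$ for a polynomial matrix $Y$. Put $W:=Y^*QY$.

If (1) is stable and $\tau>0$, each $w$ determines exactly one solution $\xi$. We write $\xi(0)=Z(\tau)w$, so that

$$Z^*WZ=\tau^2\Phi(\omega).\tag{7}$$

## V. Reformulation as Polynomial Inequalities

The decision variables are Hermitian matrix polynomials $P(s,\tau,\theta)$ and $S(s,\tau)$, of sizes $4n$ and $4n+q+m$, and a real scalar polynomial $\chi(\tau)$. For $d\in\mathbb N$, consider the following seven polynomials, all affine in the variables:

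$$\mathcal L_HP-I,\qquad N_0^*P|_{s=0}N_0-I,\qquad -N_1^*P|_{s=1}N_1-I,\tag{8}$$

$$\mathcal L_{\mathbf H}S,\qquad \mathbf N_0^*\big(S|_{s=0}+\chi W\big)\mathbf N_0-\tau^dI,\qquad-\mathbf N_1^*S|_{s=1}\mathbf N_1,\qquad\chi.\tag{9}$$

**Theorem 2.**

A) If the polynomials (8) are positive semidefinite on $[0,1]^3$, then (1) is stable and

$$(1+|\lambda|)\|x\|+\|x\|_{H^2}\le K\|(\lambda-A)x\|\qquad(x\in X,\ \operatorname{Re}\lambda\ge0).\tag{10}$$

B) If the polynomials (9) are also positive semidefinite there, then (2) holds and (1) is dissipative.

*Proof.* A) By (5) and Young's inequality,

$$\tau(U^*PU)_s\ge c|U|^2-K\tau^4|\tilde f|^2 .$$

The boundary inequalities make the integral of the left side nonpositive. Hence $\|x\|+\tau\|x_s\|\le K\tau^2\|f\|$, and the equation then gives $\|x_{ss}\|\le K\|f\|$. This proves (10) in the first quadrant, and conjugation gives the fourth.

There are $2n$ boundary conditions on a $2n$-dimensional space of ODE solutions, so injectivity of $\lambda-\mathcal A$ implies surjectivity. A densely defined operator whose resolvent is bounded by $K/(1+|\lambda|)$ on the closed right half-plane generates an exponentially stable analytic semigroup [13].

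B) Theorem 1A and (7) give $\chi\tau^2\Phi(\omega)\succeq\tau^dI$ for $\omega\ge0$. Since $0\le\chi\le K$ and $\Phi(-\omega)=\overline{\Phi(\omega)}$, inequality (2) follows.

By (10) and the Paley–Wiener theorem, every $w\in L_2$ produces a solution with $\hat y=G\hat w$, and $G$ is bounded. Plancherel's theorem shows that the supply has nonnegative integral over $[0,\infty)$. Apply this to the input cut off at time $T$. After $T$ the supply is $y^TQ_{11}y\le0$, so its integral over $[0,T]$ is nonnegative. ∎

## VI. Enforcing Positivity by Sums of Squares

Let $\Sigma_d$ be the cone of matrix polynomials $\sum_g g\,M_g^*M_g$ with $\deg M_g\le d$. Here $g$ runs over the eight products of distinct factors among $s(1-s)$, $\tau(1-\tau)$ and $\theta(1-\theta)$, including the empty product. Membership in $\Sigma_d$ is an LMI in the Gram matrices.

The cone $\Sigma:=\bigcup_d\Sigma_d$ is closed under sums, polynomial congruences and multiplication by its scalar members. It contains $s=s^2+s(1-s)$ and $1-s$, and likewise for $\tau$ and $\theta$. We first recall two classical facts.

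**Lemma 2.** (a) A Hermitian polynomial that is positive definite on $[0,1]^3$ lies in $\Sigma$. (b) A Hermitian polynomial in $\tau$ alone, of degree at most $d$ and positive semidefinite on $[0,1]$, lies in $\Sigma_d$.

*Proof.* (a) In the tensor Bernstein basis of degree $k$, the coefficients differ from the values at the grid points by $O(1/k)$. They are therefore positive definite for large $k$. The basis polynomials lie in $\Sigma$.

(b) Substitute $\tau=(1+\cos\phi)/2$. The matrix Fejér–Riesz theorem [14] writes the resulting positive semidefinite trigonometric polynomial as $M^*M$, with $M$ a polynomial of degree at most $d$ in $e^{i\phi}$. Write $M=M_0(\tau)+\sin\phi\,M_1(\tau)$ and average over $\pm\phi$. This gives $M_0^*M_0+4\tau(1-\tau)M_1^*M_1$. ∎

The next lemma adapts the argument of [11].

**Lemma 3.** Let the data in (4) depend continuously on $(\tau,\theta)$ in a compact set $\Omega$, where $\tau=0$ is allowed. If (4) has a $C^1$ solution at each point of $\Omega$, then it has a solution that is polynomial in $(s,\tau,\theta)$ and valid on all of $\Omega$.

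*Proof.* Each solution remains valid for nearby parameters. The inequalities are convex and contain no parameter derivatives. A partition of unity on $\Omega$ therefore gives a solution $S$ with $S$ and $S_s$ continuous. Approximate $S_s$ and $S|_{s=0}$ uniformly by Hermitian polynomials, and integrate in $s$. ∎

**Lemma 4.** If (1) is stable, there is a polynomial $P$ for which the polynomials (8) lie in $\Sigma$.

*Proof.* We solve (4) for $(H,N_0,N_1)$ with $W=0$. For $\tau>0$, stability means that (3) has no nonzero solution, so Theorem 1B applies.

For $\tau=0$ we use a Kreiss symmetrizer. Let $\Pi_+(s)$ and $\Pi_-(s)$ be the unstable and stable spectral projectors of $H$. The matrices

$$P_\pm=\int_0^\infty(e^{\mp tH}\Pi_\pm)^*(e^{\mp tH}\Pi_\pm)\,dt$$

are smooth in $s$ and satisfy $H^*P_\pm+P_\pm H=\pm\Pi_\pm^*\Pi_\pm$. By Lemma 1, $P_+(0)$ is positive definite on $\operatorname{ran}N_0(0)$, and $P_-(1)$ is positive definite on $\operatorname{ran}N_1$. Hence $(1+\kappa(1-s))P_+-(1+\kappa s)P_-$ solves (4) for large $\kappa$.

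Apply Lemma 3, multiply the result by a large constant, and use Lemma 2(a). ∎

**Notation.** In the rest of this section, (1) is stable, $\theta=1$, and $P$ is given by Lemma 4. We call a Hermitian polynomial $S(s,\tau)$ *admissible* if

$$\mathcal L_{\mathbf H}S\in\Sigma\qquad\text{and}\qquad\mathbf N_1^*S(1,\tau)\mathbf N_1\preceq0\ \text{ for }\tau\in[0,1].$$

Let $\partial$ denote $\tau a\,d/ds$ along the ODE with data (6). Thus $\partial(\xi^*S\xi)=\xi^*(\mathcal L_{\mathbf H}S)\xi$. For polynomial Hermitian forms in $\xi$, we write $V\ge_\Sigma V'$ if the matrix of $V-V'$ lies in $\Sigma$.

Young's inequality holds in this order, because its defect is a square. By Lemma 2(a), we also have $a-c\in\Sigma$, and $|M\zeta|^2\le_\Sigma K|\zeta|^2$ for every polynomial matrix $M$.

We first treat a bounded range of frequencies.

**Lemma 5.** Suppose $\Phi(\omega)\succ0$ for all $\omega$, and let $0<\tau_1<1$. Then some admissible $S$ satisfies $\mathbf N_0^*(S(0,\tau)+\tau W)\mathbf N_0\succ0$ on $[\tau_1,1]$.

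*Proof.* Let $V=\kappa U^*PU+(1+s)|v|^2+\kappa'(s-2)|w|^2$. Young's inequality gives

$$\partial V\ge_\Sigma(\kappa/2-K)|U|^2+c\tau|v|^2+(c\kappa'-K\kappa)\tau|w|^2 .$$

Choose $\kappa$ large, and then $\kappa'$ large. A multiple $S^0$ of the matrix of $V$ then satisfies

$$\mathcal L_{\mathbf H}S^0-\tau I\in\Sigma,\qquad \mathbf N_1^*S^0(1,\tau)\mathbf N_1\preceq-I .$$

By (7), Theorem 1B and Lemma 3, some polynomial $S^1$ solves (4) with data (6) for $\tau\in[\tau_1/2,1]$. Put $S=\tau S^1+bS^0$, where the polynomial $b(\tau)$ is positive on $[0,1]$. By the Weierstrass theorem, we can choose $b$:

- so large on $[0,\tau_1/2]$ that $\mathcal L_{\mathbf H}S^1+bI\succ0$ and $\mathbf N_1^*S^1(1,\tau)\mathbf N_1\prec bI$ for all $s,\tau\in[0,1]$;
- so small on $[\tau_1,1]$ that the claimed inequality at $s=0$ holds.

Then $\mathcal L_{\mathbf H}S=\tau(\mathcal L_{\mathbf H}S^1+bI)+b(\mathcal L_{\mathbf H}S^0-\tau I)$ lies in $\Sigma$. Also $\mathbf N_1^*S(1,\tau)\mathbf N_1\preceq(\tau-1)bI\preceq0$. ∎

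As $\tau\to0$, the solution develops boundary layers like $e^{-s/\tau}$, which polynomials in $(s,\tau)$ cannot approximate uniformly. The next lemma shows that a polynomial certificate can nevertheless locate the boundary value $Z(\tau)w$ to any order.

**Lemma 6.** For each integer $J\ge1$, there are an admissible $S$ and $\tau_0,c,K>0$ with the following property. For $0<\tau\le\tau_0$, we have $|Z(\tau)|\le K$ and

$$\xi^*S(0,\tau)\xi\ge c|\xi-Z(\tau)w|^2-K\tau^{2J}|w|^2\qquad\text{for all }\xi=\operatorname{col}(U,v,w)\in\operatorname{ran}\mathbf N_0.\tag{11}$$

*Proof. Step 1: removing the interior solution.* Let $\ell(\tau)$ be the Taylor polynomial of $\tau^2/\nu$ at $0$ of degree $J+1$. Put $x^o=\sum_{j=0}^J\ell^{j+1}A^jB_1$. The polynomial

$$\nu x^o-\tau^2Ax^o-\tau^2B_1=(\nu\ell-\tau^2)\sum_{j=0}^J\ell^jA^jB_1-\tau^2\ell^{J+1}A^{J+1}B_1$$

is divisible by $\tau^{J+1}$. Form the polynomials $U^o,v^o$ from $x^o$ in the way that $U,v$ are formed from $x$. Then $e=U-U^ow$ and $h=v-v^ow$ satisfy

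$$\partial e=He+\tau^{J+1}Rw,\qquad\partial h=\tau\tilde Ce\tag{12}$$

for a polynomial matrix $R$. At $s=1$, the condition $\xi\in\operatorname{ran}\mathbf N_1$ implies $e\in\operatorname{ran}N_1$ and $h=0$.

*Step 2: isolating the modes that do not decay.* Let $H_0=H|_{s=\tau=0}$, and let $\Pi_0$ be its unstable spectral projector. We construct formal power series $T=I+\cdots$, $\hat H=H_0+\cdots$ and $\Gamma$ in $(s,\tau)$ such that

$$\tau aT_s=HT-T\hat H,\qquad \hat H\Pi_0=\Pi_0\hat H,\qquad \tau a\Gamma_s+\Gamma H=\tilde C .$$

The operator $\mathcal N=a(0)\tau\partial_s$ is nilpotent on the homogeneous polynomials of each degree, and it commutes with multiplication by constant matrices. In total degree $j$, the equations prescribe

$$\mathcal NT_j-H_0T_j+T_jH_0+\hat H_j\qquad\text{and}\qquad\mathcal N\Gamma_j+\Gamma_jH_0$$

in terms of the data and the terms of lower degree. The second equation is solvable because $H_0$ is invertible. For the first, take $\hat H_j$ block diagonal and $T_j$ block off-diagonal with respect to $\Pi_0$. On off-diagonal matrices, the commutator with $H_0$ is invertible, and it remains so after adding $\mathcal N$.

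The series $\Pi=T\Pi_0T^{-1}$ satisfies $\Pi^2=\Pi$ and $\tau a\Pi_s=H\Pi-\Pi H$. Now discard the terms of $\Pi$ and $\Gamma$ of degree $J$ and higher. Their equations still hold modulo the ideal $(s,\tau)^J$. By (12), the vectors

$$\tilde e=\Pi e,\qquad\tilde h=h-\tau\Gamma e$$

satisfy $\partial\tilde e=H\tilde e+r_1$ and $\partial\tilde h=\tau r_2$. Each $r_i$ is a polynomial matrix applied to

$$\operatorname{col}\big(s^Je,\ s^{J-1}\tau e,\ \dots,\ \tau^Je,\ \tau^{J+1}w\big).$$

*Step 3: the certificate.* Choose $\kappa_0\ge1$ with $\frac14\kappa_0I+2JaP\in\Sigma$, and introduce the Agmon-type weight $\rho=s+\kappa_0\tau$. The polynomial $\rho^{2J}-\sum_{j=0}^Js^{2j}\tau^{2J-2j}$ has nonnegative coefficients. Hence

$$|r_1|^2+|r_2|^2\le_\Sigma K\big(\rho^{2J}|e|^2+\tau^{2J+2}|w|^2\big).\tag{13}$$

Differentiating the weight in $\rho^{2J}e^*Pe$ contributes

$$2J\tau a\rho^{2J-1}e^*Pe\ \ge_\Sigma\ -\tfrac14\kappa_0\tau\rho^{2J-1}|e|^2\ \ge_\Sigma\ -\tfrac14\rho^{2J}|e|^2 .$$

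Using $\mathcal L_HP-I\in\Sigma$ and Young's inequality, we obtain

$$
\begin{aligned}
\partial(\rho^{2J}e^*Pe)&\ge_\Sigma\tfrac12\rho^{2J}|e|^2-K\tau^{2J+2}|w|^2,\\
\partial(\tilde e^*P\tilde e)&\ge_\Sigma-K|r_1|^2,\\
\partial\big((1+s)|\tilde h|^2\big)&=\tau\big(a|\tilde h|^2+2(1+s)\operatorname{Re}\tilde h^*r_2\big)\ge_\Sigma-K|r_2|^2,\\
\partial\big((s-1)\tau^{2J+1}|w|^2\big)&\ge_\Sigma c\tau^{2J+2}|w|^2 .
\end{aligned}
$$

Define $S$ by

$$\xi^*S\xi=\kappa\rho^{2J}e^*Pe+\tilde e^*P\tilde e+(1+s)|\tilde h|^2+\kappa'(s-1)\tau^{2J+1}|w|^2 .$$

At $s=1$ and on $\operatorname{ran}\mathbf N_1$, this form is at most $(K-c\kappa)|e|^2$. Choose $\kappa$ large, and then $\kappa'$ large. By (13) and the four inequalities above, $S$ is admissible.

*Step 4: the value at $s=0$.* The matrix $P_0=P|_{s=\tau=0}$ satisfies $H_0^*P_0+P_0H_0\succeq I$. Integrating this inequality along $e^{-tH_0}p$, for $p\in\operatorname{ran}\Pi_0$, shows that $P_0$ is positive definite on $\operatorname{ran}\Pi_0$. At $s=0$ we also have

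$$|(I-\Pi_0)\tilde e|=|(\Pi-\Pi_0)\tilde e+(\Pi-\Pi^2)e|\le K\tau|\tilde e|+K\tau^J|e| .$$

Therefore $\xi^*S(0,\tau)\xi\ge c(|\tilde e|^2+|\tilde h|^2)-K\tau^{2J}|\xi|^2$ for small $\tau$.

At $s=\tau=0$, the map $\xi\mapsto(\tilde e,\tilde h,w)$ is injective on $\operatorname{ran}\mathbf N_0$. Indeed, a vector in its kernel has $w=0$, $v=0$ and $\Pi_0U=0$, so $U=0$ by Lemma 1. By continuity, for small $\tau$,

$$|\xi|\le K(|\tilde e|+|\tilde h|+|w|)\qquad\text{on }\operatorname{ran}\mathbf N_0.\tag{14}$$

After decreasing $\tau_0$, it follows that on this subspace

$$\xi^*S(0,\tau)\xi\ge c(|\tilde e|^2+|\tilde h|^2)-K\tau^{2J}|w|^2.\tag{15}$$

For $\xi=Zw$, the left side of (15) is nonpositive by Theorem 1A. The components $\tilde e,\tilde h$ of $Zw$ are thus bounded by $K\tau^J|w|$, and (14) gives $|Z|\le K$.

Finally, apply (14) to $\xi-Zw$, whose input component is zero. This gives

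$$|\xi-Zw|\le K(|\tilde e|+|\tilde h|+\tau^J|w|),$$

where $\tilde e,\tilde h$ are the components of $\xi$. Together with (15), this proves (11). ∎

## VII. An SOS Formulation for Passivity and $H_\infty$ Analysis

Let $\mathrm{LMI}_d$ be the following problem: find $P,S,\chi$ of degree at most $d$ such that the seven polynomials in (8) and (9) lie in $\Sigma_d$.

**Theorem 3.** Assume (A1), (A2) and $Q_{11}\preceq0$. The following statements are equivalent, and each implies that (1) is dissipative.

1. $\mathrm{LMI}_d$ is feasible for some $d$.
2. $\mathrm{LMI}_d$ is feasible for all sufficiently large $d$.
3. System (1) is stable and (2) holds.

If $A_2$ is constant, they are also equivalent to:

4. System (1) is stable and $\Phi(\omega)\succ0$ for every $\omega\in\mathbb R$.

*Proof.* Clearly 2 implies 1. By Theorem 2, statement 1 implies both 3 and dissipativity. Statement 3 implies 4, and Lemma 7 in the Appendix gives the converse for constant $A_2$. It remains to show that 3 implies 2.

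Lemma 4 supplies $P$. By (2) and (7), $Z^*WZ\succeq c\tau^jI$ with $j=2k+2$. Let $S_1$ be given by Lemma 6 with $J=j+1$. For $\xi\in\operatorname{ran}\mathbf N_0$, put $\zeta=\xi-Zw$. For small $\tau>0$,

$$\xi^*W\xi\ge c\tau^j|w|^2-K|\zeta||w|-K|\zeta|^2\ge c\tau^j|w|^2-K\tau^{-j}|\zeta|^2 .$$

Multiplying by $\tau^{j+1}$ and adding (11), we get

$$\xi^*\big(S_1(0,\tau)+\tau^{j+1}W\big)\xi\ge(c-K\tau)\big(|\zeta|^2+\tau^{2j+1}|w|^2\big).$$

Put $l=2j+1$. Since $|\xi|\le|\zeta|+K|w|$, there are $c_1>0$ and $\tau_1\in(0,1)$ such that

$$M_1:=\mathbf N_0^*\big(S_1(0,\tau)+\tau^{j+1}W\big)\mathbf N_0\succeq c_1\tau^lI\qquad\text{on }[0,\tau_1].$$

Lemma 5 gives an admissible $S_2$ with

$$M_2:=\mathbf N_0^*\big(S_2(0,\tau)+\tau W\big)\mathbf N_0\succ0\qquad\text{on }[\tau_1,1].$$

To combine them, define

$$f_1=\min\{c_1,\tau^{-l}\lambda_{\min}(M_1)\},\quad f_1(0)=c_1,\qquad f_2=\lambda_{\min}(M_2).$$

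Both functions are continuous on $[0,1]$, and at each point at least one is positive. Approximate $\sqrt{\max(f_i,0)}$ uniformly by polynomials and rescale. This gives real polynomials $\phi_1,\phi_2$ with $\phi_1^2f_1+\phi_2^2f_2\ge1$ on $[0,1]$. Set

$$S=\phi_1^2S_1+\tau^l\phi_2^2S_2,\qquad\chi=\tau^{j+1}\phi_1^2+\tau^{l+1}\phi_2^2 .$$

Then $S$ is admissible. For $d\ge l$ and $\tau\in[0,1]$, we have $\chi\ge0$ and

$$\mathbf N_0^*\big(S(0,\tau)+\chi W\big)\mathbf N_0=\phi_1^2M_1+\tau^l\phi_2^2M_2\succeq\tau^lI\succeq\tau^dI .$$

By Lemma 2(b), the three univariate polynomials in (9) lie in $\Sigma_d$ for all large $d$. The other four polynomials are fixed members of $\Sigma$. Hence $\mathrm{LMI}_d$ is feasible for all large $d$. ∎

In particular, for a stable system every gain bound $\gamma>\|G\|_{H_\infty}$ is certified at a finite degree. If $A_2$ is constant, passivity is certified exactly when the system is stable and $G(i\omega)+G(i\omega)^*\succ0$ for all real $\omega$. No feedthrough, controllability or observability is required.

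## VIII. Examples and Comparison

### A. Passive systems that the earlier storage functions miss

Consider the scalar system

$$\dot x=x_{ss}+B_1(s)w,\qquad x(0,t)=x(1,t)=0,\qquad y=\int_0^1C_a(s)x\,ds.\tag{16}$$

Let $\mathcal T$ be the inverse of the Dirichlet Laplacian, so that $x=\mathcal Tv$ with $v=x_{ss}$. A Partial Integral (PI) operator has the form

$$(\mathcal Qv)(s)=R_0(s)v(s)+\int_0^sR_1(s,\eta)v(\eta)\,d\eta+\int_s^1R_2(s,\eta)v(\eta)\,d\eta,$$

with real polynomials $R_i$. The extended storage functions of [5], in the notation of [6], are $\langle v,\mathcal{QT}v\rangle$ with $\mathcal{QT}=\mathcal{TQ}^*$. For these, the passivity inequality is

$$\langle v,\mathcal Q(v+B_1w)\rangle\le w\langle C_a,\mathcal Tv\rangle\qquad(v\in L_2,\ w\in\mathbb R).\tag{17}$$

A passivity certificate $\mathcal P$ from [1] yields (17) with $\mathcal Q=\mathcal{TP}$.

**Proposition 1.** If $B_1(0)C_a(0)<0$, then no PI operator with $\mathcal{QT}=\mathcal{TQ}^*$ satisfies (17).

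*Proof.* Inequality (17) forces $\mathcal Q+\mathcal Q^*\preceq0$ and $\mathcal QB_1=\mathcal TC_a$. Both $\mathcal Q$ and $\mathcal Q^*$ map polynomials to polynomials. If a polynomial $\phi$ vanishes at both ends, then $\mathcal Q\phi=\mathcal{TQ}^*\phi''$, and so

$$(\mathcal Q\phi)(0)=0,\qquad(\mathcal Q\phi)''(0)=(\mathcal Q^*\phi'')(0).\tag{18}$$

The value and the second derivative of $\mathcal Qs^k$ at $0$ are $O(1/k)$. Taking $\phi=s-s^k$ and $k\to\infty$ gives $(\mathcal Qs)(0)=0$. Also $(\mathcal QB_1)(0)=0$. Every polynomial is a combination of $B_1$, $s$ and a polynomial vanishing at both ends. Hence $(\mathcal Q\phi)(0)=0$ for every polynomial $\phi$.

Complexify, and take $v=e^{-\mu s}$ with $\mu=re^{i\pi/4}$ and $r\to\infty$. Then $v=\mu^2\mathcal Tv+(1-s)+e^{-\mu}s$. Note that $\mu^2$ is imaginary and $\mathcal{QT}$ is self-adjoint. With $\psi=\mathcal Q(1-s)$, integration by parts gives

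$$\operatorname{Re}\langle v,\mathcal Qv\rangle=\operatorname{Re}\Big(\frac{\psi'(0)}{\mu^2}+\frac{\psi''(0)}{\mu^3}\Big)+O(r^{-4})=-\frac{\psi''(0)}{\sqrt2\,r^3}+O(r^{-4}).$$

Thus $\psi''(0)\ge0$.

The Cauchy–Schwarz inequality for the form $-(\mathcal Q+\mathcal Q^*)$ now gives $\int_0^1v\,(\mathcal Q+\mathcal Q^*)\phi\,ds=O(r^{-3/2})$ for each real polynomial $\phi$. This integral equals $(\mathcal Q^*\phi)(0)/\mu+O(r^{-2})$, so $(\mathcal Q^*\phi)(0)=0$.

By (18), $(\mathcal Q\phi)''(0)=0$ whenever $\phi$ vanishes at both ends. The limit $k\to\infty$ above gives the same for $\phi=s$. Therefore

$$C_a(0)=(\mathcal QB_1)''(0)=B_1(0)\psi''(0).$$

It follows that $B_1(0)C_a(0)\ge0$, a contradiction. ∎

Now take $B_1=1$ and $C_a=6s-2$. Let $b_k,c_k$ be their coefficients in the basis $\sqrt2\sin k\pi s$. Then $\pi^2k^2b_kc_k$ equals $8$ for odd $k$ and $0$ for even $k$, so

$$\operatorname{Re}G(i\omega)=\sum_{k\ge1}\frac{\pi^2k^2b_kc_k}{\omega^2+\pi^4k^4}=\sum_{k\text{ odd}}\frac{8}{\omega^2+\pi^4k^4}.$$

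A sufficiently small perturbation of $B_1$ and $C_a$, among polynomials of any fixed degree, changes every numerator by at most $1$. Pairing each even term with the preceding odd term gives $\operatorname{Re}G(i\omega)\ge6/(\omega^2+\pi^4)$.

On this open set of data, Theorem 3 certifies passivity at a finite degree, whereas (17) is infeasible at every degree. Passing to the dual system does not help, since it only exchanges $B_1$ and $C_a$.

### B. Strictness at finite frequencies cannot be dropped

Consider $\dot x=x_{ss}-\beta^2x+w$ on $[0,1]$, with $\beta>0$, Dirichlet conditions and $y=D_1w-\int_0^1x\,ds$. The eigenfunction expansion shows that $\operatorname{Re}G(i\omega)$ is smallest at $\omega=0$. The system is therefore passive exactly when

$$D_1\ge\varphi(\beta):=\beta^{-2}-2\beta^{-3}\tanh(\beta/2).$$

By the Tarski–Seidenberg theorem, an LMI whose data depend semialgebraically on $(\beta,D_1)$ accepts a semialgebraic set of parameters.

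**Proposition 2.** Take countably many tests, each accepting a semialgebraic set of passive systems in this family. Together they accept only countably many of the passive systems with $D_1=\varphi(\beta)$.

*Proof.* An accepted point on the curve is a boundary point of the accepted set. This boundary lies in the zero set of a nonzero polynomial $p$. The function $\varphi$ has infinitely many complex poles and so is not algebraic. Hence $p(\beta,\varphi(\beta))$ is a nonzero analytic function and has only countably many zeros. ∎

## IX. CONCLUSIONS

For parabolic systems of the form (1) with regular boundary conditions, we have given LMIs whose feasibility is equivalent to exponential stability together with a frequency-domain margin of polynomial order. For constant diffusion, strict inequality at each finite frequency is enough. The LMIs certify an open set of passive systems that the PI storage functions of [1], [5] and [6] cannot. Degree bounds, numerical performance, and margins that decay faster than every power when $A_2$ varies are not addressed here.

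## Appendix

We use Gevrey asymptotics on the sector $\mathcal S=\{0<|\epsilon|\le\epsilon_0,\ |\arg\epsilon|\le\pi/4\}$, where $\epsilon_0$ may be decreased as needed.

**Definition.** Let $\frac12<\alpha<1$. A Banach-valued function $f$ on $\mathcal S$, or on a ray of $\mathcal S$, has the *Gevrey expansion* $\sum f_j\epsilon^j$ if

$$\Big\|f-\sum_{j<k}f_j\epsilon^j\Big\|\le K^{k+1}k!^\alpha|\epsilon|^k\qquad\text{for all }k.$$

We need three standard facts [15, Ch. 4].

- **(G1)** A series is a Gevrey expansion if and only if $\|f_j\|\le K^{j+1}j!^\alpha$. In that case it is the expansion of a function holomorphic on a slightly wider sector. This is the Borel–Ritt–Gevrey theorem, which applies because $\pi/2<\alpha\pi$.
- **(G2)** Gevrey expansions respect sums, products and bounded linear maps. They respect inversion if $f_0$ is invertible, and division by $\epsilon$ if $f_0=0$.
- **(G3)** A function whose Gevrey expansion is zero is $O(e^{-c|\epsilon|^{-1/\alpha}})$.

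We also use Landau's theorem [16, Ch. II, §5]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform.

**Lemma 7.** Assume (A1), (A2) and $Q_{11}\preceq0$. If $A_2$ is constant, (1) is stable, and $\Phi(\omega)\succ0$ for all real $\omega$, then (2) holds.

*Proof.* By Lemma 4 and Theorem 2A, estimate (10) holds and $G$ is bounded. Put $\lambda=\epsilon^{-2}$, and evaluate $F$, $C_\tau$ and $N_0$ at $\tau=\epsilon$, $\nu=1$. The matrix $F|_{\epsilon=0}$ is invertible and independent of $s$.

*Step 1: formal solutions.* Consider the equations

$$
\begin{gathered}
x^o=\epsilon^2(Ax^o+B_1),\qquad\epsilon\Gamma_s+\Gamma F=C_\epsilon,\\
\epsilon\partial_sR_\pm+R_\pm^2=A_2^{-1}(I-\epsilon^2A_0-\epsilon A_1R_\pm),\qquad R_\pm|_{\epsilon=0}=\pm A_2^{-1/2}.
\end{gathered}\tag{19}
$$

Write the first as a first-order system for $\operatorname{col}(x^o,\epsilon x^o_s)$, and subtract from each unknown its term of order zero. Then invert either $F|_{\epsilon=0}$ or the map $Y\mapsto A_2^{-1/2}Y+YA_2^{-1/2}$. Each equation takes the form

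$$Y=\epsilon\Theta_0Y_s+\epsilon\Theta_1(s,\epsilon,Y)+\Theta_2(Y,Y),\qquad Y=\sum_{j\ge1}Y_j(s)\epsilon^j .$$

Here $\Theta_0$ is linear, $\Theta_2$ is bilinear, and both have constant coefficients. The map $\Theta_1$ is affine in each of $Y$ and $\epsilon$, and polynomial in $s$ of degree at most $p$, where we take $p\ge2$. The equation determines the $Y_j$ recursively, and $\deg Y_j\le pj$.

Fix $k$, put $\varrho=2k^{1/(p+1)}$, and use the norm $\|\sum c_ls^l\|_\varrho=\sum|c_l|\varrho^l$. For $j\le k$ we have $\|Y_j'\|_\varrho\le p\varrho^p\|Y_j\|_\varrho$. So, for $j\le k$, the numbers $\varrho^{-pj}\|Y_j\|_\varrho$ are bounded by the Taylor coefficients of the solution of

$$g(t)=K\big((t+t^2)(1+g(t))+g(t)^2\big),\qquad g(0)=0,$$

with $K$ independent of $k$. This solution is analytic at $0$. Thus $\|Y_k\|_\varrho\le K^kk^{\alpha k}$ with $\alpha=p/(p+1)$. After increasing $K$, the same bound holds in $C^2[0,2]$.

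By (G1)–(G3), there are holomorphic $C^2[0,2]$-valued functions $x^o,\Gamma,R_\pm$ that have Gevrey expansions and satisfy (19) up to $O(e^{-c|\epsilon|^{-1/\alpha}})$.

*Step 2: the transfer function.* Write $\approx$ for equality up to $O(e^{-c/|\epsilon|})$ on $\mathcal S$. Define $\Psi_\pm$ by

$$\epsilon\partial_s\Psi_\pm=R_\pm\Psi_\pm,\qquad\Psi_-(0)=\Psi_+(2)=I .$$

By (A1) and Gronwall's inequality, both are uniformly bounded, and $\Psi_-(2)\approx0\approx\Psi_+(0)$.

Let $x=x^o+\Psi_-p_-+\Psi_+p_+$. The boundary condition $U(0)=N_0(\epsilon)p_0$ is a square linear system for $(p_-,p_+,p_0)$. Up to $\approx$, its data have Gevrey expansions, and its leading matrix is invertible by (A2). So it has a solution that agrees, up to $\approx$, with a holomorphic function having a Gevrey expansion.

The resulting $x$ satisfies the boundary conditions exactly, and $(\lambda-A)x\approx B_1$. By (10), its output is $\approx G(\lambda)$. For the part $u=\operatorname{col}(x-x^o,\epsilon(x-x^o)_s)$, the equation for $\Gamma$ gives

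$$\int_0^2C_\epsilon u\,ds\approx\epsilon\,[\Gamma u]_0^2 .$$

Hence every term of $\epsilon G(\epsilon^{-2})$ has a Gevrey expansion up to $\approx$. Since $G$ is bounded, we may divide by $\epsilon$. We obtain

$$G(\epsilon^{-2})=G_0(\epsilon)+E(\epsilon),$$

where both terms are holomorphic, $G_0$ has a Gevrey expansion, and $E\approx0$.

*Step 3: the formal determinant.* Put $\epsilon=e^{-i\pi/4}/r$, so that $\omega=r^2$ for real $r$. On this ray,

$$\Phi_0=\begin{bmatrix}G_0\\I\end{bmatrix}^*Q\begin{bmatrix}G_0\\I\end{bmatrix}$$

has a Gevrey expansion $\hat\Phi$. If $\det\hat\Phi\ne0$, then $\det\Phi(r^2)\ge cr^{-k}$ for some $k$ and all large $r$. Since $\Phi$ is bounded, continuous and positive definite, (2) follows.

Suppose instead that $\det\hat\Phi=0$. Then $\hat\Phi$ has a nonzero Gevrey kernel vector, formed from its minors, or constant if $\hat\Phi=0$. Realize this vector by a holomorphic function $\zeta$, using (G1). On the ray, $|\zeta|\ge cr^{-k}$ for some $k$, and $\zeta^*\Phi_0\zeta=O(e^{-cr^{1/\alpha}})$.

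The row $2\zeta^*(G_0^*Q_{11}+Q_{21})$ also has a Gevrey expansion on the ray. Realize it by a holomorphic row $\ell$, and put $f=\ell E\zeta$. Since $Q_{11}\preceq0$, there is $r_0$ such that for real $r\ge r_0$,

$$0<\zeta^*\Phi(r^2)\zeta\le\operatorname{Re}f(r)+Ke^{-cr^{1/\alpha}}=:\psi(r).\tag{20}$$

The function $f$ is holomorphic and $O(e^{-c|r|})$ in the quadrant $\operatorname{Re}r\ge r_0$, $\operatorname{Im}r\le0$. For small real $t$, Cauchy's theorem gives

$$\int_0^\infty e^{t\eta}f(r_0+\eta)\,d\eta=-i\int_0^\infty e^{-it\eta}f(r_0-i\eta)\,d\eta .$$

The right side is analytic in a strip around the real $t$-axis. Since $1/\alpha>1$, the integral $\int_0^\infty e^{t\eta}\psi(r_0+\eta)\,d\eta$ therefore continues analytically along the whole real axis. By Landau's theorem, it converges for every real $t$. As $\det\Phi(r^2)\le Kr^{2k}\psi(r)$ by (20), we conclude that

$$\int_0^\infty e^{tr}\det\Phi(r^2)\,dr<\infty\qquad\text{for all }t\in\mathbb R.\tag{21}$$

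*Step 4: the contradiction.* The fundamental matrix of $(\lambda-A)x=0$ is entire in $\lambda$ and bounded by $Ke^{K|\lambda|^{1/2}}$. Use variation of constants, Cramer's rule and the identity $G(i\omega)^*=G(-i\omega)^T$. They give

$$\det\Phi(r^2)=\Delta_1(r)/\Delta_2(r),$$

where $\Delta_1,\Delta_2$ are entire functions of exponential type and $\Delta_2$ has no real zeros.

By (21), the Laplace transform $\int_0^\infty e^{-zr}\Delta_1(r)\,dr$ is entire. For large real $z$, it equals $\sum_j\Delta_1^{(j)}(0)z^{-j-1}$, and this series converges for all large $|z|$. The transform thus tends to zero at infinity, so it vanishes by Liouville's theorem. Hence $\Delta_1\equiv0$, which contradicts $\Phi\succ0$. ∎
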